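# A $2^{O(n)}$ Translation from Complementary Büchi Automata to COCOA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain of co-Büchi automata (COCOA) of an omega-regular language is a canonical representation that sorts words by their natural color. Ehlers and Khalimov build it from two nondeterministic Büchi automata, one for the language and one for its complement. If only one automaton with $n$ states is given, the COCOA can need $n!$ states, as determinization does. We ask how much the second automaton saves.

We show that it removes the factorial. If a language and its complement are recognized by nondeterministic generalized Büchi automata with $n$ states in total, then the COCOA has $O(8^n)$ states, whatever the alphabet, the number of acceptance sets, and the number $k$ of levels. It can be computed in time $2^{O(n)}$ times a polynomial in the input size. The size bound is optimal up to the base. The previous bounds, for Büchi inputs, were $2^{O(n\log n)}$ and $2^{O(nk)}$. In contrast, a single deterministic parity automaton that reports the natural colors can still need $2^{\Omega(n\log n)}$ states.

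For deterministic parity automata that only have to recognize the language, we obtain $(k+2)^{n+k}$ states, even from two complementary Streett automata. For $2\le k\le n$ and parity automata as inputs, this is optimal up to a constant factor in the exponent. Whether this second bound is optimal for Büchi inputs remains open.

## 1 Introduction

A canonical form is useful only if it can be obtained at a reasonable cost. For finite words, the subset construction leads from a nondeterministic automaton with $n$ states to a canonical automaton with at most $2^n$ states. For infinite words, subsets are not enough. Determinizing a Büchi automaton takes $2^{\Theta(n\log n)}$ states [15, 19], and the result is not canonical.

Ehlers and Schewe [10] obtained a canonical form by giving each infinite word a *natural color* that depends only on the language $L$. The words of color at least $i$ form a co-Büchi language $L^i$, which has a canonical minimal history-deterministic automaton [1]. The automata for the nonempty levels $L^1,\dots,L^k$ make up the *COCOA* of $L$. This representation does not by itself avoid the factorial: a Büchi automaton with $n$ states can have a COCOA with one level and $n!$ states (Proposition 16).

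Ehlers and Khalimov [9] translate temporal logic into COCOA without Safra's construction. Since formulas are easy to negate, they can work with two Büchi automata, one for $L$ and one for $\bar L$, which they call *obligation graphs*. They alternate between the graphs and apply one subset construction per level. If the graphs have $n$ vertices in total, counting the states of their automata gives $2^{O(nk)}$, and $k$ can be linear in $n$. In terms of the formula, both this bound and Safra's are doubly exponential, so that measure does not show what the second graph contributes. We therefore ask:

> *How large is the COCOA of a language when both the language and its complement have small nondeterministic automata?*

We prove that the cost is $2^{\Theta(n)}$, as for finite words. For generalized Büchi graphs, all levels together have $O(8^n)$ states (Theorem 15), and already for Büchi graphs they can need $2^{\Omega(n)}$ states (Proposition 17). We also study the same question for deterministic parity automata (DPA). The ideas behind the two translations are as follows.

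**Two graphs → COCOA.** We postpone determinization. Level $\ell$ is recognized by a nondeterministic automaton whose states, called *towers*, are tuples of $\ell$ vertices taken alternately from the two graphs. We start the subset construction from single towers. Every set that it reaches is described by one of its towers and by its projections $X_1,\dots,X_\ell$.

The two graphs have disjoint languages. This lets us tell, from a vertex of $X_i$ and a set $X_j$ of the other graph, whether $i<j$. So the sets are disjoint, and $O(\log n)$ bits per vertex describe them. To remove the logarithm, we arrange the positions in a binary search tree and record for each vertex only the *height* of its position. The comparisons recover the rest. For a suitable tree the average height is below one, so $O(n)$ bits suffice.

It matters that the levels are separate automata. A single DPA that gives every word its natural color can need $2^{\Omega(n\log n)}$ states, even for two Büchi graphs (Proposition 17).

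**Two graphs → DPA.** A DPA that only recognizes $L$ may assign other colors. We modify the construction of [9] so that any two sets in a state are nested or disjoint. This gives at most $(k+2)^{n+k}$ states and the colors $0,\dots,k$, even for Streett graphs (Theorem 19). For generalized Büchi graphs we have $k\le n$, so the bound is $2^{O(n\log(k+2))}$. For parity graphs and $2\le k\le n$, we prove a lower bound of $k^{\Omega(n)}$ (Proposition 20). We do not know whether two Büchi graphs always admit a DPA with $2^{O(n)}$ states.

**Paper structure.** Section 2 fixes notation and lists the known results we use. Section 3 gives the translation into COCOA and its lower bounds. Section 4 does the same for DPA. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Automata

Alphabets are finite. Automata may have several initial states, and acceptance is defined on transitions. A *cycle* is a nonempty closed path, which may repeat states and transitions. An *SCC* is a class of mutually reachable states together with the transitions between them.

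A *Streett condition* is a list of pairs $(R,R')$ of sets of transitions. A nonempty set $T$ of transitions is *accepting* if, for every pair, $T\cap R\ne\varnothing$ implies $T\cap R'\neq\varnothing$. An infinite path is accepting if the transitions it takes infinitely often form an accepting set. A cycle is accepting if its transitions do. Unions of accepting sets are accepting.

The condition is *generalized Büchi* if every $R$ consists of all transitions, and *Büchi* if there is moreover just one pair. In these cases, supersets of accepting sets are accepting too.

A *parity condition* colors the transitions with natural numbers and accepts a set if its least color is even. This is a special Streett condition. *Co-Büchi* conditions use the colors $1$ (rejecting) and $2$ (accepting). We write tDPA for complete deterministic parity automata and tNCA for nondeterministic co-Büchi automata. A tNCA is *history-deterministic* (an HD-tNCA) if some strategy that sees only the letters read so far produces an accepting run on every accepted word.

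### 2.2 Natural colors and COCOA

Fix an omega-regular language $L\subseteq\Sigma^\omega$. The *suffix language* of $p\in\Sigma^*$ is $\{w\mid pw\in L\}$. The suffix languages are the states of the *suffix-language-tracking machine* (SLTM) $\mathcal M$. It starts in $L$ and moves on a finite word $u$ from $s$ to $s\cdot u=\{w\mid uw\in s\}$. Given a word $w=x_0x_1\ldots$, we write $s_t$ for the state of $\mathcal M$ after $x_0\ldots x_{t-1}$.

Let $J\subseteq\mathbb N$ be infinite. An *injection into $w$ at $J$* is a word obtained by inserting, before each $x_j$ with $j\in J$, a possibly empty finite word $u_j$ with $s_j\cdot u_j=s_j$. As in [9, 10], the *levels* of $L$ are defined inductively. We set $L^0=\Sigma^\omega$. For $i\ge1$, a word $w\in L^{i-1}$ belongs to $L^i$ if for every infinite $J$, some injection into $w$ at $J$ lies in

$$L^{i-1}\cap L\quad(i\text{ even}),\qquad\qquad L^{i-1}\cap\bar L\quad(i\text{ odd}).$$

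The *natural color* of $w$ is the largest $i$ with $w\in L^i$. The *number of levels* $k$ is the largest $i$ with $L^i\ne\varnothing$.

**Fact 1 ([10]).** *The number $k$ is finite, and a word is in $L$ exactly when its natural color is even. If $L$ has a tDPA with $N$ states and colors in $\{0,\dots,d\}$, then $k\le d$ and each level has an HD-tNCA with at most $N$ states.*

**Fact 2 ([1]).** *From an HD-tNCA one can compute in polynomial time a canonical HD-tNCA for the same language. No HD-tNCA for that language has fewer states.*

The *COCOA* of $L$ is the sequence of canonical HD-tNCAs for $L^1,\dots,L^k$. Its size is their total number of states.

### 2.3 Floating automata

A *nondeterministic floating automaton* (NfA) [7, 9] is a finite $\Sigma$-labelled graph in which each state $q$ carries an SLTM state $f(q)$. Every transition $q\xrightarrow{x}q'$ satisfies $f(q')=f(q)\cdot x$. A *run* on $w$ is an infinite path that, for some moment $m$, starts in a state labelled $s_m$ and reads $x_mx_{m+1}\ldots$. A word is accepted if it has a run.

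An NfA is a *DfA* if each state has at most one successor per letter. For instance, $\mathcal M$ is a DfA for $\Sigma^\omega$.

**Fact 3 ([9, Section 3.2]).** *Given $\mathcal M$ and a DfA with $N$ states, one can compute in polynomial time an equivalent HD-tNCA with $N+|\mathcal M|$ states.*

## 3 Translating Two Obligation Graphs into COCOA

We first link the obligation graphs to the SLTM and show how to pass from one level to the next. These two steps follow [9] and work for Streett graphs. We then restrict to generalized Büchi graphs, introduce towers, determinize, and count the resulting states.

### 3.1 Obligation graphs and the labelling $\lambda$

The input is a pair of nondeterministic Streett automata, the *obligation graphs* $\mathcal G^0$ for $L$ and $\mathcal G^1$ for $\bar L$. Their vertex sets $V^0$ and $V^1$ are disjoint. We put $V=V^0\cup V^1$ and $n=|V|$. Superscripts of $\mathcal G$ and $V$ are read modulo $2$.

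Let $\mathit{Reach}(p)\subseteq V$ be the set of vertices reachable on the word $p$ from an initial vertex. For an SLTM state $s$, let $\lambda(s)$ be the union of the sets $\mathit{Reach}(p)$ over all $p$ with suffix language $s$. If $v\in\lambda(s)$ and $v\xrightarrow{x}v'$, then $v'\in\lambda(s\cdot x)$.

**Lemma 4.** *The words accepted from vertices of $\lambda(s)\cap V^0$ are exactly those in $s$, and the words accepted from vertices of $\lambda(s)\cap V^1$ are exactly those outside $s$. Hence $\lambda$ is injective and $|\mathcal M|\le2^n$. Both $\mathcal M$ and $\lambda$ can be computed in time $2^{O(n)}$ times a polynomial in the input size.*

*Proof.* The first statement holds with $\mathit{Reach}(p)$ in place of $\lambda(s)$ for every $p$ with suffix language $s$. It therefore holds for the union.

For the computation, build the sets $\mathit{Reach}(p)$ by the subset construction and merge those with the same suffix language. Two prefixes $p,p'$ have different suffix languages exactly when some word is accepted both from a vertex of $\mathit{Reach}(p)$ and from a vertex of $\mathit{Reach}(p')$ in the other graph. This is a Streett nonemptiness test on the product of the graphs, which takes polynomial time [11]. ∎

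### 3.2 Adding a level

For an NfA $\mathcal F$, the NfA $\mathcal F\times\mathcal G^i$ has the states $(q,v)$ with $v\in\lambda(f(q))\cap V^i$. Such a state is labelled $f(q)$, and both components move on the same letter. A cycle of the product is *good* if its projection to $\mathcal G^i$ is accepting.

**Definition 5 (core).** Let $\mathcal P$ be a subautomaton of $\mathcal F\times\mathcal G^i$. The NfA $\operatorname{core}(\mathcal P)$ consists of the states and transitions that lie on good cycles of $\mathcal P$.

No transition of the core connects different SCCs of the core. Each SCC is a union of good cycles, so a cycle through all its transitions is good.

The core is computable in polynomial time as in [11]. Repeatedly delete the transitions between SCCs and, in an SCC that violates a pair $(R,R')$, the transitions that project into $R$. Finally, delete the states left without transitions.

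The next lemma is proved in [9] for deterministic $\mathcal F$, Büchi graphs, and the whole product. We need a more general version.

**Lemma 6.** *Let $i\ge1$, let $\mathcal F$ be an NfA for $L^{i-1}$, and let $\mathcal P$ be a subautomaton of $\mathcal F\times\mathcal G^i$. Assume that whenever $(q_t)$ is a run of $\mathcal F$ and $(v_t)$ is an accepting run of $\mathcal G^i$ on the same word, the sequence $(q_t,v_t)$ is eventually a path of $\mathcal P$. Then every such sequence is eventually a path of $\operatorname{core}(\mathcal P)$, and $\operatorname{core}(\mathcal P)$ recognizes $L^i$.*

*Proof.* The transitions that $(q_t,v_t)$ takes infinitely often form a good cycle of $\mathcal P$. This proves the first claim. In particular, the core accepts every word of $L^{i-1}\cap L(\mathcal G^i)$.

Suppose that the core has a run on $w$ from moment $m$. Its first component shows that $w\in L^{i-1}$. The run stays in one SCC $C$. Given $J$, insert at each $j\in J$ with $j\ge m$ the label of a cycle that starts in the current state and uses all transitions of $C$. Insert nothing before $m$. Cycles preserve the SLTM label, so the result $w'$ is an injection.

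The word $w'$ has a run from moment $m$ that takes exactly the transitions of $C$ infinitely often. Its first component shows that $w'\in L^{i-1}$. Its second component is an accepting path from a vertex of $\lambda(s_m)\cap V^i$, so $w'\in L(\mathcal G^i)$ by Lemma 4. Thus $w\in L^i$.

Conversely, suppose that $w\in L^i$ has no run in the core. By König's lemma, for each $m$ there is $m'>m$ such that no path of the core reads $x_m\ldots x_{m'-1}$ from a state labelled $s_m$. Choose $J=\{j_1<j_2<\cdots\}$ so that each pair $(j_t,j_{t+1})$ has this property. Some injection $w'$ at $J$ lies in $L^{i-1}\cap L(\mathcal G^i)$ and hence has a run in the core. Each factor $x_{j_t}\ldots x_{j_{t+1}-1}$ occurs uncut in $w'$, at a moment when the SLTM is in $s_{j_t}$. For large $t$ the run reads this factor from a state labelled $s_{j_t}$, a contradiction. ∎

### 3.3 Towers and signs

*For the rest of Section 3, both graphs have generalized Büchi conditions.*

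**Definition 7 (towers).** Let $\mathcal N^0=\mathcal M$ and $\mathcal N^\ell=\operatorname{core}(\mathcal N^{\ell-1}\times\mathcal G^\ell)$. We write the states of $\mathcal N^\ell$ as $(s,v_1,\dots,v_\ell)$ and call them *towers* of length $\ell$.

By Lemma 6 and induction, $\mathcal N^\ell$ recognizes $L^\ell$.

**Example 8.** Let $L=L(\mathsf{GF}a\to\mathsf{GF}b)$. The SLTM has one state, which we omit.

- The graph $\mathcal G^0$ has an initial vertex $x$ that loops on all letters, accepting when $b$ holds. It can always move to a vertex $y$ with accepting loops on $\neg a$.
- The graph $\mathcal G^1$ waits in an initial vertex and then moves to a vertex $z$. This vertex loops on $\neg b$, accepting when $a$ holds.

The towers of positive length are $(z)$ and $(z,y)$. The pair $(z,x)$ is not a tower, because $z$ cannot follow an accepting cycle of $x$. So the levels are $L(\mathsf{FG}\neg b)$ and $L(\mathsf{FG}(\neg a\wedge\neg b))$.

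Let $\Pi^\ell=\mathcal M\times\mathcal G^1\times\dots\times\mathcal G^\ell$ be the iterated product in which no cores are taken.

**Lemma 9.** *Every cycle of $\Pi^\ell$ through a tower is a cycle of $\mathcal N^\ell$.*

*Proof.* This is clear for $\ell=0$. For $\ell\ge1$, dropping the last component gives a cycle through a tower of length $\ell-1$, which lies in $\mathcal N^{\ell-1}$ by induction. So the given cycle lies in $\mathcal N^{\ell-1}\times\mathcal G^\ell$. Concatenate it with a good cycle through the same tower. The result is good, because supersets of accepting sets are accepting. ∎

We next show that the order of the vertices in a tower is dictated by the graphs. The *pair graph* is the synchronous product of $\mathcal G^0$ and $\mathcal G^1$ on all of $V^0\times V^1$. We write its vertices as unordered pairs. An SCC of the pair graph has *sign* $0$ if it contains a cycle whose projection to $\mathcal G^0$ is accepting, and sign $1$ otherwise.

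**Lemma 10.** *Let $(s,v_1,\dots,v_\ell)$ be a tower, and let $i<j$ have different parities. Then the SCC of $\{v_i,v_j\}$ has sign $j\bmod2$.*

*Proof.* The tower $(s,v_1,\dots,v_j)$ lies on a good cycle. Its components $i$ and $j$ form a cycle through $\{v_i,v_j\}$ whose projection to $\mathcal G^j$ is accepting. This settles the case of even $j$.

Let $j$ be odd, and suppose that the sign is $0$. Then a cycle from $\{v_i,v_j\}$ through all transitions of the SCC is accepting in both graphs. If $u$ is its label, $u^\omega$ is accepted from both $v_i$ and $v_j$. Both vertices are in $\lambda(s)$, which contradicts Lemma 4. ∎

We extend signs to compare a vertex with a set. Number the SCCs of the pair graph with distinct integers so that no transition increases the number. Let $v$ be a vertex and $Y$ a nonempty set of vertices of the other graph. Among the SCCs that contain a pair $\{v,y\}$ with $y\in Y$, take the one with the largest number, and let $\operatorname{sg}(v,Y)$ be its sign.

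A sequence $(X_1,\dots,X_\ell)$ of nonempty sets $X_i\subseteq V^i$ is *sorted* if, for all $i,j$ of different parities and all $v\in X_i$,

$$i<j\quad\Longleftrightarrow\quad\operatorname{sg}(v,X_j)=j\bmod2.\tag{1}$$

The sets of a sorted sequence are pairwise disjoint. Indeed, if $v\in X_i\cap X_{i'}$ and $i<i'$, then $i$ and $i'$ have the same parity, and (1) gives two different values for $\operatorname{sg}(v,X_{i+1})$.

By Lemma 10, the vertices of a tower form a sorted sequence of singletons. They are therefore distinct, and so

$$k\le n.\tag{2}$$

### 3.4 Determinization

**Definition 11 (DfA $\mathcal F^\ell$).** For a tower $\tau$ of length $\ell\ge1$ and a word $u\in\Sigma^*$, let $\delta(\tau,u)$ be the set of towers reachable from $\tau$ on $u$ in $\mathcal N^\ell$. The states of $\mathcal F^\ell$ are the nonempty sets of this form. Each is labelled with the common SLTM state of its towers. The $x$-successor of $\delta(\tau,u)$ is $\delta(\tau,ux)$, provided that this set is nonempty.

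This is the subset construction, started from every singleton. A run of $\mathcal N^\ell$ from $\tau$ gives a run of $\mathcal F^\ell$ from $\{\tau\}$. Conversely, a run of $\mathcal F^\ell$ contains a run of $\mathcal N^\ell$ by König's lemma. Hence $\mathcal F^\ell$ recognizes $L^\ell$.

There can be exponentially many towers, so the obvious bound on $\mathcal F^\ell$ is doubly exponential. However, the sets reached from a single tower have a special shape.

**Lemma 12.** *Let $X$ be a state of $\mathcal F^\ell$ labelled $s$, and let $X_i$ be the set of $i$-th vertices of its towers.*

1. *All towers of $X$ lie in one SCC $C$ of $\mathcal N^\ell$, and $X=C\cap(\{s\}\times X_1\times\dots\times X_\ell)$.*
2. *The sequence $(X_1,\dots,X_\ell)$ is sorted.*

*Proof.* Let $X=\delta(\tau,u)$, let $v_1,\dots,v_\ell$ be the vertices of $\tau$, and let $C$ be the SCC of $\tau$. No transition of $\mathcal N^\ell$ leaves $C$, so $X\subseteq C$. Every vertex of $X_i$ is reachable from $v_i$ on $u$ in $\mathcal G^i$.

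For item 1, take a tower $\tau'\in C$ in $\{s\}\times X_1\times\dots\times X_\ell$. The paths of the individual components combine into a path of $\Pi^\ell$ from $\tau$ to $\tau'$ on $u$. As $\tau'\in C$, this path can be continued back to $\tau$. By Lemma 9 it is a path of $\mathcal N^\ell$, and so $\tau'\in X$.

For item 2, let $i,j$ have different parities and let $v\in X_i$. Let $D$ be the SCC of $\{v_i,v_j\}$ in the pair graph. Every pair $\{v,y\}$ with $y\in X_j$ is reachable from $\{v_i,v_j\}$ on $u$, so the number of its SCC is at most that of $D$. Moreover, some tower of $X$ has $v$ in position $i$. This tower and $\tau$ are mutually reachable, so its vertices in positions $i$ and $j$ form a pair in $D$. Thus $\operatorname{sg}(v,X_j)$ is the sign of $D$. By Lemma 10 this sign is $\max(i,j)\bmod2$, which gives (1). ∎

### 3.5 Counting sorted sequences

A set $U$ can be distributed over $\ell$ positions in $\ell^{|U|}$ ways. The following lemma is the step that removes $\ell$ from the base.

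**Lemma 13.** *For every $U\subseteq V$ and $\ell\ge1$, at most $\ell\cdot4^{|U|}$ sorted sequences of length $\ell$ have union $U$.*

*Proof.* Group the positions into $B=\lceil\ell/2\rceil$ *blocks*. Block $b$ consists of the positions $2b-1$ and $2b$, except that block $B$ has only one position if $\ell$ is odd. Let $M=2^t$ be the least power of two with $M\ge B$. Then $M\le2B-1\le\ell$.

For a *shift* $\sigma\in\{0,\dots,M-1\}$, the *height* $h_\sigma(b)$ of block $b$ is the largest $e\le t$ such that $2^e$ divides $b+\sigma$. For $\sigma=0$ this is the ruler sequence $0,1,0,2,0,1,0,3,\ldots$

*Claim 1: Every nonempty interval of blocks has a unique highest block.*

Let $b<b'$ have the same height $e$. Since $b'-b<M$, we have $e<t$. So $b+\sigma$ and $b'+\sigma$ are odd multiples of $2^e$. Then block $b+2^e$ lies between $b$ and $b'$ and is higher than both. This proves the claim.

Now fix a sorted sequence with union $U$. For $v\in U$, let $\beta(v)$ be the block of the unique position $i$ with $v\in X_i$.

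*Claim 2: Some shift $\sigma$ satisfies $\sum_{v\in U}h_\sigma(\beta(v))\le|U|$.*

For a uniformly random shift and $1\le e\le t$, a block has height at least $e$ with probability $2^{-e}$. Its expected height is therefore less than $1$. The claim follows by linearity of expectation.

Choose such a shift. The *code* of the sequence is the pair $(\sigma,\eta)$, where $\eta(v)=h_\sigma(\beta(v))$. There are $\binom{2|U|}{|U|}\le4^{|U|}$ functions $U\to\mathbb N$ whose values sum to at most $|U|$. So there are at most $\ell\cdot4^{|U|}$ codes.

*Claim 3: Given $U$ and $\ell$, the code determines the sequence.*

For an interval $I$ of blocks, put $U_I=\{v\in U\mid\beta(v)\in I\}$. We show by induction on $|I|$ that $U_I$ and the code determine the sets in all positions of $I$. The claim is the case where $I$ contains all blocks and $U_I=U$.

Let $I$ be nonempty, and let $b$ be its highest block. By Claim 1, the vertices of block $b$ are exactly the $v\in U_I$ with $\eta(v)=h_\sigma(b)$. Those in $V^1$ form $X_{2b-1}$. Those in $V^0$ form $X_{2b}$, if this position exists.

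Consider any other $v\in U_I$. If $b=B$, then $\beta(v)<b$. If $b<B$, let $j\in\{2b-1,2b\}$ be the position with $v\notin V^j$. By (1), we have $\beta(v)<b$ exactly when $\operatorname{sg}(v,X_j)=j\bmod2$, and $X_j$ is already known. So we know $U_{I'}$ for the two subintervals $I'$ to the left and right of $b$, and induction applies. ∎

**Lemma 14.** *The DfAs $\mathcal F^1,\dots,\mathcal F^k$ have at most $n^2\cdot7.77^n$ states in total.*

*Proof.* By Lemma 12, a state $X$ is determined by its label $s$, a sorted sequence $(X_1,\dots,X_\ell)$ with union $U\subseteq\lambda(s)$, and any one tower of $X$. The tower identifies the SCC.

The sets $X_i$ are disjoint, and $a\le3^{a/3}$ for every positive integer $a$. So, given $s$ and the sequence, there are at most $\prod_i|X_i|\le3^{|U|/3}$ choices for the tower. By Lemma 4, the set $\Lambda=\lambda(s)$ determines $s$. With (2) and Lemma 13, the number of states is at most

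$$\sum_{\ell=1}^{n}\ \sum_{U\subseteq\Lambda\subseteq V}\ell\,\bigl(4\cdot3^{1/3}\bigr)^{|U|}\ \le\ n^2\bigl(2+4\cdot3^{1/3}\bigr)^n\ \le\ n^2\cdot7.77^n.\qquad∎$$

### 3.6 Procedure to translate two graphs into COCOA

**Procedure GraphsToCOCOA.**

1. Compute $\mathcal M$ and $\lambda$ by Lemma 4, and set $\mathcal N^0=\mathcal M$.
2. For $\ell=1,2,\ldots$:
   - Compute $\mathcal N^\ell=\operatorname{core}(\mathcal N^{\ell-1}\times\mathcal G^\ell)$. If it has no states, return $(\mathcal A^1,\dots,\mathcal A^{\ell-1})$.
   - Compute $\mathcal F^\ell$ by Definition 11.
   - Turn $\mathcal F^\ell$ into a canonical HD-tNCA $\mathcal A^\ell$ by Facts 3 and 2.

Each product uses the nondeterministic automaton $\mathcal N^{\ell-1}$, so subset constructions are never nested.

**Theorem 15.** *Let $L$ and $\bar L$ be given by nondeterministic generalized Büchi automata with $n$ states in total. Then the COCOA of $L$ has at most $n^2\cdot7.77^n+n2^n=O(8^n)$ states. Procedure GraphsToCOCOA computes it in time $2^{O(n)}$ times a polynomial in the input size.*

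*Proof.* Every state of a core lies on a cycle, and every SLTM state is reachable. So a core has no states exactly when its language is empty. Since $\mathcal N^\ell$ and $\mathcal F^\ell$ recognize $L^\ell$, the procedure stops at $\ell=k+1$ and returns the COCOA.

Fact 3 adds at most $2^n$ states to each of the $k\le n$ levels, and canonization adds none. Lemma 14 now gives the size bound.

Every tower yields a singleton state of $\mathcal F^\ell$, so Lemma 14 also bounds the size of $\mathcal N^\ell$. Each of the at most $n+1$ rounds takes time polynomial in the sizes of the input and of these automata. ∎

### 3.7 Lower bounds for translating into COCOA

Let $\operatorname{Inf}(w)$ be the set of letters that occur infinitely often in $w$. Both lower bounds use the following observation. If a tNCA accepts $u^\omega$, it has a reachable state $q_u$ on a cycle that reads a power of $u$ and uses only accepting transitions. If $q_u=q_{u'}$, it also accepts a word $w$ for which $\operatorname{Inf}(w)$ is the set of letters of $uu'$.

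First, Theorem 15 needs both graphs. The argument is essentially Michel's [14, 15].

**Proposition 16.** *For every $m\ge2$, some Büchi automaton with $m$ states has a language whose COCOA has one level and at least $m!$ states.*

*Proof.* The letters are the edges $(i,j)$ with $i\ne j$ in $\{1,\dots,m\}$. Let $w\in L$ if $\operatorname{Inf}(w)$ contains a directed cycle. A Büchi automaton for $L$ has the initial states $1,\dots,m$, non-accepting loops on all letters, and an accepting transition from $i$ to $j$ on $(i,j)$.

Injections can only enlarge $\operatorname{Inf}(w)$, so $L^1=\bar L$ and $L^2=\varnothing$. For each linear order of $\{1,\dots,m\}$, take a word $u$ that lists its forward edges. Then $u^\omega\in L^1$. The edges of two different orders together contain a cycle, so the $m!$ states $q_u$ are distinct. ∎

Second, the exponent in Theorem 15 must be linear, and the levels cannot be replaced by a single deterministic automaton of similar size. Call a tDPA *naturally colored* if, on every word, the least color it produces infinitely often is the natural color of that word.

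**Proposition 17.** *For every $m\ge1$, there are Büchi automata for a language $L$ and its complement, with $3m+3$ states in total, such that*

1. *the COCOA of $L$ has at least $2^m-1$ states;*
2. *every naturally colored tDPA for $L$ has at least $m!$ states.*

*Proof.* The letters are $a_1,\dots,a_m,b_1,\dots,b_m$. Let $w\in L$ if $\operatorname{Inf}(w)$ contains some $a_c$ and, for the least such $c$, does not contain $b_c$. The SLTM has one state.

Each graph has an initial vertex with non-accepting transitions, on all letters, to all vertices of that graph. The other vertices are as follows, where $1\le c\le m$. Transitions are non-accepting unless stated otherwise.

- In $\mathcal G^0$, the vertex $p_c$ loops on all letters except $a_1,\dots,a_{c-1},b_c$. Its loop on $a_c$ is accepting.
- In $\mathcal G^1$, the vertices $r_c$ and $r'_c$ loop on all letters except $a_1,\dots,a_{c-1}$. There is a transition $r_c\xrightarrow{a_c}r'_c$ and an accepting transition $r'_c\xrightarrow{b_c}r_c$. One further vertex $r$ has accepting loops on $b_1,\dots,b_m$.

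*Claim: If $\operatorname{Inf}(w)=I\subseteq\{b_1,\dots,b_m\}$, then $w$ has natural color $2(m-|I|)+1$.*

Let $c_1<\dots<c_j$ be the indices $c$ with $b_c\notin I$. Then $(r_{c_1},p_{c_1},\dots,r_{c_j},p_{c_j},r)$ is a tower. The required good cycles read $a_cb_c$ for $r_c$, the letter $a_c$ for $p_c$, and any letter of $I$ for $r$. All vertices of this tower loop on the letters of $I$, so $w\in L^{2j+1}$ by Lemma 9.

A tower of length $2j+2$ contains $j+1$ distinct vertices of $\mathcal G^0$. They lie on accepting cycles and hence have the form $p_c$. For one of them $b_c\in I$, so no run on $w$ starts in that tower. This proves the claim.

For item 1, take for each nonempty $I\subseteq\{b_1,\dots,b_m\}$ a word $u$ that lists $I$. By the claim, different sets of size $m-j$ have different states $q_u$ in the automaton for level $2j+1$. So this level has at least $\binom mj$ states. Summing over $0\le j<m$ gives $2^m-1$.

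For item 2, fix a naturally colored tDPA. We show, for nonempty $I\subseteq\{b_1,\dots,b_m\}$, that every nonempty set $Q$ of reachable states closed under the letters of $I$ has at least $|I|!$ elements. This is clear for $|I|=1$.

Let $|I|\ge2$. For each $b\in I$, choose inside $Q$ a bottom SCC $C_b$ of the transitions on $I\setminus\{b\}$. By induction it has at least $(|I|-1)!$ states. Apply the claim to a word that eventually repeats a cycle through all transitions of $C_b$. It shows that the least color in $C_b$ is $\gamma=2(m-|I|)+3$.

If $C_b$ and $C_{b'}$ shared a state for $b\ne b'$, alternating their cycles would give color $\gamma$ to a word $w$ with $\operatorname{Inf}(w)=I$. Its natural color is $\gamma-2$. So the sets $C_b$ are disjoint, and $|Q|\ge|I|!$. ∎

## 4 Translating Two Obligation Graphs into tDPA

In this section the graphs may again have arbitrary Streett conditions.

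### 4.1 High-level idea

A state of $\mathcal F^\ell$ remembers only vertices that are useful at level $\ell$. A tDPA must also be able to continue at a lower level when level $\ell$ fails. As in [9], our states are therefore tuples $(s,X_1,\dots,X_i)$ whose prefixes are states for the lower levels.

We confine each new set to one region of the partition cut out by the earlier sets. A vertex is then described by the last set that contains it. This restriction loses nothing, because an accepting run eventually stays in one region. The tDPA does not know which region that is, so it tries them in cyclic order.

### 4.2 Procedure to translate two graphs into tDPA

For a tuple $q=(s,X_1,\dots,X_i)$ of *length* $i$, let $q|_j=(s,X_1,\dots,X_j)$. The *depth* $d(q,v)$ of a vertex $v$ is the largest $j$ with $v\in X_j$, or $0$ if there is none.

Let $\mathcal D^0=\mathcal M$. For $i\ge1$, build the DfA $\mathcal D^i$ as follows, and stop when it has no states.

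1. Obtain $\mathcal P^i$ from $\mathcal D^{i-1}\times\mathcal G^i$ by keeping only the transitions $(q,v)\to(q',v')$ with $d(q,v)=d(q',v')$. Let $\mathcal K^i=\operatorname{core}(\mathcal P^i)$.
2. For a state $q$ of $\mathcal D^{i-1}$ and $0\le p<i$, define the *entry set*
   $$E(q,p)=\{v\mid(q,v)\text{ is a state of }\mathcal K^i\text{ and }d(q,v)=p\}.$$
3. The states of $\mathcal D^i$ are the pairs $(q,X)$ with $\varnothing\ne X\subseteq E(q,p)$ for some $p$. We call $p$ the *parent* of position $i$. The transitions are those of the subset construction for $\mathcal K^i$, and are undefined when the successor set is empty.

By step 1, transitions preserve the parent, so successors are again states of $\mathcal D^i$.

A state of some $\mathcal D^i$ is a *leaf* if all its entry sets are empty. To *complete* a state, append its nonempty entry set with the least $p$, and repeat until a leaf is reached.

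**Procedure GraphsToDPA** returns the following tDPA. Its states are the leaves, and it starts in the completion of the initial state of $\mathcal M$. From a leaf $q$ of length $j$, it reads a letter $x$ as follows.

- Let $i\le j$ be the largest index such that $q|_i$ has an $x$-successor $q'$ in $\mathcal D^i$. The transition has color $i$.
- If $q'$ is a leaf, go to $q'$.
- Otherwise, let $p$ be the parent of position $i+1$ in $q$, or $p=i$ if $i=j$. Among $p+1,\dots,p+i+1$, taken modulo $i+1$, choose the first $p'$ with $E(q',p')\ne\varnothing$. Go to the completion of $(q',E(q',p'))$.

### 4.3 Procedure correctness

**Lemma 18.** *For every $i\ge0$, the DfA $\mathcal D^i$ recognizes $L^i$. Moreover, let $(q_t)$ be a run of $\mathcal D^i$ and $(v_t)$ an accepting run of either graph on the same word. Then:*

1. *the depth $d(q_t,v_t)$ is eventually constant;*
2. *if $(v_t)$ is a run of $\mathcal G^{i+1}$, then $(q_t,v_t)$ is eventually a path of $\mathcal K^{i+1}$.*

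*Proof.* Suppose that the statement about the language and item 1 hold for some $i$. Then $\mathcal P^{i+1}$ satisfies the assumption of Lemma 6. This gives item 2 and shows that $\mathcal K^{i+1}$ recognizes $L^{i+1}$. So does $\mathcal D^{i+1}$, by the argument after Definition 11.

For $i=0$, the statement about the language and item 1 are trivial. It remains to prove item 1 for $i\ge1$, assuming the lemma for $i-1$.

Write $q_t=(r_t,X_t)$. If $v_t\in X_t$ only finitely often, then eventually $d(q_t,v_t)=d(r_t,v_t)$, which is eventually constant. Otherwise $(v_t)$ is a run of $\mathcal G^i$. By item 2 for $i-1$, the sequence $(r_t,v_t)$ is a path of $\mathcal K^i$ from some moment on. After that moment, $v_t\in X_t$ implies $v_{t+1}\in X_{t+1}$. So the depth is eventually $i$. ∎

In particular, $\mathcal K^{k+1}$ has no states. All states of $\mathcal D^k$ are therefore leaves, and completion terminates.

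**Theorem 19.** *Let $L$ have $k$ levels, and let $L$ and $\bar L$ be given by nondeterministic Streett automata with $n$ states in total. Procedure GraphsToDPA returns a tDPA for $L$ with colors in $\{0,\dots,k\}$ and at most $(k+2)^{n+k}$ states. It runs in time polynomial in this bound and the input size. If both automata are generalized Büchi, the tDPA has at most $(k+2)^{2n}$ states.*

*Proof.* Let $(q_t)$ be the run of the tDPA on a word $w$, and let $i$ be the least color it produces infinitely often. From some moment on, all colors are at least $i$, so the prefixes $r_t=q_t|_i$ form a run of $\mathcal D^i$. We show that $\mathcal G^{i+1}$ rejects $w$. It follows that $w\in L$ exactly when $i$ is even.

Suppose that $(v_t)$ is an accepting run of $\mathcal G^{i+1}$ on $w$. By Lemma 18, from some later moment on, $(r_t,v_t)$ is a path of $\mathcal K^{i+1}$ with a constant depth $p^*$. Then $v_t\in E(r_t,p^*)$. So $r_t$ is not a leaf, and $q_t$ has a set $X_t$ in position $i+1$.

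A transition of color greater than $i$ keeps the parent of this position. A transition of color $i$ advances the parent cyclically and cannot skip $p^*$. Hence one of the next $i+1$ transitions of color $i$ selects $p^*$. After it we have $X_t=E(r_t,p^*)\ni v_t$. From then on, $(r_t,X_t)$ always has a successor in $\mathcal D^{i+1}$, and the last set of that successor contains $v_{t+1}$. So color $i$ never occurs again, a contradiction.

We now count the states of $\mathcal D^0,\dots,\mathcal D^k$. For a state $q=(s,X_1,\dots,X_i)$, record the following.

- For each vertex $v$, record that $v\notin\lambda(s)$, or else record $d(q,v)$. This is one of at most $k+2$ values.
- For each $j\in\{1,\dots,k\}$, record that $j>i$, or else record the parent of position $j$. This is one of at most $k+1$ values.

These data determine $\lambda(s)$ and hence $s$. The last set that contains $v$ has index $d(q,v)$. If $v\in X_j$, the index of the previous set that contains $v$ is the parent of $j$, where $0$ means that there is none. So the data determine $q$, and there are at most $(k+2)^{n+k}$ states.

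All steps are polynomial in this bound and the input size. The last statement follows from (2). ∎

### 4.4 Lower bound for translating into tDPA

**Proposition 20.** *For all $K,m\ge2$, there is a language $L$ with at most $2K-2$ levels such that $L$ and $\bar L$ have nondeterministic parity automata with $m$ states each, while every tDPA for $L$ has at least $K^{m-1}$ states.*

*Proof.* A letter is a triple $(i,z,h)$ with $1\le i\le m$, $0\le z<K$, and $h\colon\{1,\dots,m\}\to\{0,\dots,K-1\}$. It compares cell $i$ of the previously written table with $z$, and then writes the table $h$. In a word $(i_t,z_t,h_t)_{t\ge0}$, position $t\ge1$ has *weight*

$$\min\{2z_t,\ 2h_{t-1}(i_t)+1\}.$$

The word is in $L$ if the least weight that occurs infinitely often is even. A tDPA can store the last table and output the weight. Weights are at most $2K-2$, so Fact 1 gives the bound on the number of levels.

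The graph $\mathcal G^0$ has the initial vertices $1,\dots,m$ and guesses which cell is compared next. On $(i,z,h)$ it moves from $i$ to any $i'$, with color $\min\{2z,2h(i')+1\}$. Each word has exactly one run. The least recurring color and the least recurring weight both equal the least number that recurs among the values $2z_t$ and $2h_t(i_{t+1})+1$. So $\mathcal G^0$ recognizes $L$. Adding $1$ to all colors gives $\mathcal G^1$.

Now fix a tDPA for $L$. Let $H$ be the set of the $K^{m-1}$ tables with $h(m)=K-1$. Consider the graph of all pairs $(q,h)$ such that $h\in H$ and the tDPA reaches $q$ on a word whose last letter writes $h$. Its edges are given by the letters that write a table from $H$. Each edge has a weight and a tDPA color. On every cycle, the least weight and the least color have the same parity.

Let $C_0$ be a bottom SCC of this graph. For $1\le z<K$, let $C_z$ be a bottom SCC of what remains of $C_{z-1}$ when the edges of weight below $2z$ are deleted. By induction, $C_z$ contains every edge of weight at least $2z$ that starts in one of its vertices.

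A letter $(m,z,h)$ has weight $2z$ from every vertex. Hence the least weight in $C_z$ is $2z$, and its least color is even. The letters $(m,K-1,h)$ also show that every $h\in H$ occurs in a vertex of $C_{K-1}$.

Suppose that $C_{K-1}$ contains $(q,h)$ and $(q,h')$ with $h(i)<h'(i)$ for some $i$. Let $z=h(i)+1$, and read the letter $(i,z,h)$ from both vertices. The two edges have the same target and the same color. The edge from $(q,h')$ has weight $2z$ and thus belongs to $C_z$. The edge from $(q,h)$ has weight $2z-1$. A cycle through this second edge and all edges of $C_z$ has an odd least weight and an even least color, a contradiction.

So different tables in $C_{K-1}$ are paired with different states of the tDPA. ∎

Take $K=\lfloor k/2\rfloor+1$ and $m=\lfloor n/2\rfloor$. Together with Theorem 19, this shows that for parity or Streett graphs with $n$ vertices in total and at most $k$ levels, where $2\le k\le n$, the worst-case size of a tDPA is $k^{\Theta(n)}$.

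## 5 Related Works

Determinizing one Büchi automaton takes $2^{O(n\log n)}$ states [17, 19], and this is necessary [14, 15]. For generalized Büchi automata the cost also grows with the number of acceptance sets [21]. Boker and Kupferman [4] obtain $2^{O(n)}$ states when the given Büchi automaton recognizes a co-Büchi language. Their construction corresponds to a single level of ours.

An automaton for the complement is known to help in other settings. On finite words, complementary nondeterministic automata amount to a self-verifying automaton, and Jirásková and Pighizzini [12] show that determinization then costs $\Theta(3^{n/3})$ states. On infinite words, Boker, Kuperberg, Kupferman, and Skrzypczak [3] determinize by a product construction when both automata are history-deterministic. We make no assumption on the nondeterminism.

COCOA can be exponentially smaller than deterministic automata, both through history-determinism [13] and through the separation into levels [8]. They can also be exponentially smaller than the layered automata of Casares, Löding, and Walukiewicz [6]. Bohn and Löding [2] define a parity automaton whose colors are fixed by the language, and it can be exponentially larger than a smallest one. These results compare target models with each other, whereas we measure size against two nondeterministic automata.

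Several of our tools are standard. Towers are a version, for two nondeterministic automata, of Wagner's chains [20] and of the flowers of Niwiński and Walukiewicz [16]. The heights in Lemma 13 are those of a balanced skip list [18]. Nested-or-disjoint families of sets underlie Safra trees [19]. The cyclic search in Section 4 and the nested-SCC arguments in Propositions 17 and 20 come from the theory of Zielonka trees [5, 22].

### Comparison with the work of Ehlers and Khalimov [9]

**Shared ideas.** We take from [9] the use of two obligation graphs, the labelling $\lambda$, and the construction of a level by a product followed by SCC pruning. The design of a tDPA that restarts failed levels from entry sets is also theirs.

**COCOA.** Their procedure determinizes after each level and starts from sets of all available vertices. Ours forms all products first and starts from single towers. This is what makes the projections sorted, and Lemma 13 then replaces $2^{O(nk)}$ by $O(8^n)$.

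**DPA.** Their states contain up to $k$ unrelated sets. Restricting transitions to those that preserve the depth lowers the bound for Büchi graphs from $2^{O(nk)}$ to $2^{O(n\log(k+2))}$.

## 6 Conclusion

When a language and its complement are both given by nondeterministic generalized Büchi automata, with $n$ states in total, the worst-case size of the COCOA is $2^{\Theta(n)}$. The factorial returns if one of the two automata is missing, or if a single deterministic automaton has to report the natural colors.

Three questions remain open. First, the best base in Theorem 15 lies between $2^{1/3}$ and $7.77$. Second, Lemmas 9 and 10 use that supersets of accepting sets are accepting, and we do not know whether a $2^{O(n)}$ bound per level holds for parity graphs. Third, Proposition 20 does not apply to Büchi graphs. For them, the worst-case size of an ordinary tDPA is at least $2^{\Omega(n)}$, by Proposition 17 and Fact 1, and at most $(k+2)^{2n}$.

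## References

1. B. Abu Radi and O. Kupferman. Minimization and canonization of GFG transition-based automata. *Logical Methods in Computer Science* 18(3), 2022.
2. L. Bohn and C. Löding. Constructing deterministic parity automata from positive and negative examples. *TheoretiCS* 3, 2024.
3. U. Boker, D. Kuperberg, O. Kupferman, and M. Skrzypczak. Nondeterminism in the presence of a diverse or unknown future. *ICALP*, 2013.
4. U. Boker and O. Kupferman. Translating to co-Büchi made tight, unified, and useful. *ACM Transactions on Computational Logic* 13(4), 2012.
5. A. Casares, T. Colcombet, N. Fijalkow, and K. Lehtinen. From Muller to parity and Rabin automata: optimal transformations preserving (history) determinism. *TheoretiCS* 3, 2024.
6. A. Casares, C. Löding, and I. Walukiewicz. Layered automata: a canonical model for automata over infinite words. arXiv:2601.15940, 2026.
7. R. Ehlers. Rerailing automata. arXiv preprint, 2025.
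8. R. Ehlers. How concise are chains of co-Büchi automata? *GandALF*, 2025. Extended version: arXiv:2603.19806.
9. R. Ehlers and A. Khalimov. A naturally-colored translation from LTL to parity and COCOA. *LICS*, 2026.
10. R. Ehlers and S. Schewe. Natural colors of infinite words. *FSTTCS*, 2022.
11. E. A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming* 8(3), 1987.
12. G. Jirásková and G. Pighizzini. Optimal simulation of self-verifying automata by deterministic automata. *Information and Computation* 209(3), 2011.
13. D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. *ICALP*, 2015.
14. C. Löding. Optimal bounds for transformations of ω-automata. *FSTTCS*, 1999.
15. M. Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, Paris, 1988.
16. D. Niwiński and I. Walukiewicz. Relating hierarchies of word and tree automata. *STACS*, 1998.
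17. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
18. W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Communications of the ACM* 33(6), 1990.
19. S. Safra. On the complexity of ω-automata. *FOCS*, 1988.
20. K. Wagner. On ω-regular sets. *Information and Control* 43(2), 1979.
21. Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. *Logical Methods in Computer Science* 4(1), 2008.
22. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
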